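\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\proba}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{An asymptotic solution of the multi-player\\ Ten Thousand dice game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Ten Thousand dice game with a fixed number $m\geq3$ of players, each needing at least $n$ points to win, for large $n$. An explicit strategy secures to a player, even if all his rivals collude, his winning probability in any Nash equilibrium, up to an error of $1/n$ times a power of $\log n$. In the worst position, an error of order $1/n$ is unavoidable. It follows that, on the path of every Nash equilibrium and far from the end, a player whose score is close to that of his best rival uses exactly the optimal strategy of the solitaire game. We also obtain the asymptotic advantage of each seat. These results depend on the absence of ties in the solitaire game. In the Pig game, which has a tie, the gain from collusion does not vanish as the target grows.
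\end{abstract}

\section{Introduction}

The step from two to three players was already a source of difficulty in the letters of Pascal and Fermat on the problem of points (see Hald \cite{Hald}). When the players also take decisions, it is not even clear what solving the game should mean. A player can lose because two rivals collude, and different Nash equilibria can give him different payoffs, as happens in very small poker games \cite{Szafron}.

Ten Thousand is a race among several players. In each turn a player accumulates points by rolling dice, and decides when to bank them, since a bad roll cancels the points of the turn. Crocce and Mordecki \cite{CM} solved, by a finite exact algorithm, the solitaire game in which one maximizes the expected score of a single turn. They proposed this solution as a first step towards optimal strategies for the original multi-player game.

In this paper we obtain such strategies, in an asymptotic sense, for any fixed number of players. Call \emph{guarantee} of a player the winning probability he can secure against the coalition of all the others. If the guarantees add up to one, the game is solved in the same strong sense as a two-player zero-sum game. We prove that, when every player needs at least $n$ points, they add up to one with an error of at most $(\log n)^{O(1)}/n$, and that in some positions the error is at least of order $1/n$.

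The rate is the main point. That the error vanishes follows from the central limit theorem. But a single wrong decision in a close race, the choice of a seat, and the whole endgame are each worth an amount of order $n^{-1/2}$. An error below this order identifies the decisions taken in close races in every Nash equilibrium, and the advantage of each seat. We also show that the phenomenon is not shared by all dice races. Within a natural class of games, the guarantees at the start add up to one in the limit if and only if all optimal solitaire strategies have the same variance. This fails for the Pig game.

Earlier work deals mostly with one or two players. Roters \cite{Roters} and Haigh and Roters \cite{Haigh} solve solitaire versions of Pig. The two-player Pig game is solved numerically by Neller and Presser \cite{Neller}, and by an exact algorithm by Crocce and Mordecki \cite{CM2}; see also Louchard \cite{Louchard} and Jehn \cite{Jehn}. Busche and Neller \cite{Busche} compute optimal play for two-player Farkle, a variant of Ten Thousand. Bonnet, Neller and Viennot \cite{Bonnet} study three-player Piglet and Pig computationally. Related contests between controlled diffusions are analyzed for two players and in the mean field limit in \cite{Ankirchner}, and in the mean field limit in \cite{Bayraktar}. We know of no previous result on dice races with three or more players and large targets.

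Section \ref{s:rules} recalls the rules and section \ref{s:model} sets up the model. Section \ref{s:main} contains the main result, the strategy, and the proofs. Games with ties, including Pig, are the subject of section \ref{s:other}, and section \ref{s:final} concludes. The appendix proves the facts about the two-player game that we use.

\section{Ten Thousand game with several players}\label{s:rules}

\subsection{Description of one turn}
We follow the rules in \cite{CM} and count in chips of 50 points. A five scores one chip and a one scores two. Three dice showing $t=2,\dots,6$ score $2t$ chips, and three ones score $20$.

The player starts by rolling five dice. A roll without scoring dice ends the turn with score zero. After any other roll he sets aside at least one scoring combination and adds its chips to his turn account $\tau$. He then either banks $\tau$, or rolls the remaining dice. If all the rolled dice score, all are counted and five dice are available again.

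\subsection{Description of the game}
Players $1,\dots,m$ take turns in cyclic order, and all rolls and decisions are public. The game ends as soon as one of them has banked $N$ chips or more in total, and he is the winner. Each player maximizes his probability of winning.

\section{Mathematical model of the competitive game}\label{s:model}

\subsection{Plans}
A \emph{plan} is a pure strategy for one turn. We identify it with the law $P$ of the banked score $X\in\{0,1,\dots\}$, and denote by $\PP$ the set of these laws. Let $\mu=\sup_{P}\EE_PX$, and let $\PP^*$ be the set of plans with mean $\mu$, that is, the solutions of the solitaire game. We consider the following conditions on a dice game.
\begin{itemize}
\item[(H1)] $\PP$ is compact for pointwise convergence, and $\sup_P\EE_Pe^{\lambda_0X}<\infty$ for some $\lambda_0>0$.
\item[(H2)] The laws in $\PP^*$ have positive variance, and there is $r>0$ such that $\EE_PX\leq\mu-r$ for all $P\notin\PP^*$.
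\item[(H3)] $\PP^*$ has a single element $P^*$, whose support is finite and contains two consecutive integers.
\end{itemize}
Under (H3), $s^2$ is the variance of $P^*$, $M$ is the maximum of its support, and $p=P^*(X\geq1)$. We write $\EE^*$ for expectations when all turns are played with $P^*$.

\begin{lemma}\label{l:tt}
Ten Thousand satisfies {\rm(H1)--(H3)}, with $\lambda_0=0.003$.
\end{lemma}

\begin{proof}
Each roll is non-scoring with probability at least $600/7776$ and adds at most $24$ chips. As $7176\,e^{24\lambda_0}<7776$, the exponential moments are bounded. The pure strategies form a product of finite sets, and the number of rolls has a uniformly geometric tail. So $\PP$ is a continuous image of a compact set.

Let $v(\tau,k)$ be the solitaire value of rolling $k$ dice with account $\tau\geq5-k$. It is a supremum of affine functions of $\tau$ with slope at most $7176/7776$, so $v(\tau,k)-\tau$ is strictly decreasing. Table \ref{t:v} shows where it changes sign. The middle column for $k\geq3$ is taken from the table of values in \cite{CM}. The other entries follow from that table by conditioning on one roll; for instance $v(4,1)=(v(5,5)+v(6,5))/6$.

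\begin{table}[ht]
\centering
\begin{tabular}{c|p{7.2cm}|l}
$k$ & Accounts with $v(\tau,k)>\tau$, and values & Next account\\ \hline
5 & $\tau\leq55$, with $v(55,5)=55.066$ & $v(56,5)=55.99$\\
4 & $\tau=1,\dots,18$: 4.338, 5.021, 5.743, 6.476, 7.212, 8.001, 8.840, 9.679, 10.517, 11.357, 12.196, 13.035, 13.875, 14.715, 15.554, 16.394, 17.234, 18.073 & $v(19,4)=18.91$\\
3 & $\tau=2,\dots,6$: 3.447, 4.123, 4.837, 5.552, 6.266 & $v(7,3)=6.98$\\
2 & $\tau=3$: 3.173 & $v(4,2)=3.71$\\
1 & none & $v(4,1)=3.38$
\end{tabular}
\caption{Values of rolling in the solitaire game}\label{t:v}
\end{table}

When five dice are available the player compares $\tau$ with $v(\tau,5)$, and they differ. In the other decisions he compares banking, whose value is an integer, with some values $v(\tau',k)$, $k\leq4$. Such a value can be the maximum only if $v(\tau',k)\geq\tau'$. The 24 values with this property are distinct, and none is an integer. Hence the optimal decision is always unique (choices that lead to the same pair $(\tau',k)$ are identified).

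The optimal plan stops when $\tau\geq56$, so it reaches finitely many histories. A plan that departs from it at one of them loses at least the probability of that history times a positive constant. This gives $r>0$ and the uniqueness of $P^*$. Finally, the optimal plan banks $10$ or $11$ chips after a first roll whose only scoring dice are three or four fives.
\end{proof}

\subsection{Positions, guarantees and equilibria}
A \emph{position} $x$ consists of the numbers $a_1,\dots,a_m\geq1$ of chips that the players still need, together with the \emph{mover}, the player about to begin a turn. Put $n(x)=\min_ja_j$. In the initial position $x_N$ everyone needs $N$ chips and player $1$ moves.

Strategies may be random and depend on the whole history. By Kuhn's theorem we can think that the mover draws a plan at the beginning of each turn. The \emph{guarantee} of player $i$ and the \emph{gap} of the game are
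$$
g_i(x)=\sup_{\pi_i}\inf_{\pi_{-i}}\proba_x^{\pi_i,\pi_{-i}}(i\text{ wins}),
\qquad
\Gamma(x)=1-\sum_{i=1}^mg_i(x)\geq0,
$$
where in $\pi_{-i}$ the rivals act as a single player. Once the game is over, $g_i$ is one for the winner and zero for the others.

In a Nash equilibrium each player obtains at least his guarantee. The equilibrium winning probabilities $V_i$ therefore satisfy
\begin{equation}\label{e:nash}
g_i\leq V_i\leq1-\sum_{j\neq i}g_j=g_i+\Gamma.
\end{equation}
The same holds conditionally on any history of complete turns that has positive probability.

\begin{remark}
Ten Thousand and Pig do have Nash equilibria. It is never profitable to decline to bank a winning account. Without this option the game has finitely many states and ends almost surely under all strategies, so the fixed point argument of Fink \cite{Fink} applies.
\end{remark}

\subsection{Dynamic Programming Equations}
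Let $i$ be the mover at $x$, and $x'$ the position after his turn. Conditioning on this turn gives
\begin{equation}\label{e:dpe}
g_i(x)=\max_{P\in\PP}\EE_Pg_i(x'),\qquad g_j(x)=\min_{P\in\PP}\EE_Pg_j(x')\quad(j\neq i).
\end{equation}
The extrema need not be attained at the same plan, and this is the origin of the gap.

We call the two-player game a \emph{duel}. Let $W(a,b)$ be its value for the mover, when he needs $a$ chips and his rival needs $b$, with $W(a,b)=0$ for $b\leq0<a$. We check in the appendix that, under (H1)--(H3), the value exists, is nonincreasing in $a$ and nondecreasing in $b$, and satisfies
\begin{equation}\label{e:duel}
W(a,b)=\max_{P\in\PP}\EE_P\left[1-W(b,a-X)\right],\qquad a,b\geq1.
\end{equation}

\section{Main result}\label{s:main}

The letters $C,c$ stand for positive constants that depend only on the game and on $m$, and may change from line to line. We denote by $\varphi$ and $\Phi$ the standard normal density and distribution function.

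\begin{thm}\label{t:main}
Let $m\geq3$ and assume {\rm(H1)--(H3)}, as is the case for Ten Thousand. There are constants $c_0,n_0>0$ with the following properties.

\smallskip\noindent
{\rm(a)} At every position $x$ with $n=n(x)\geq n_0$,
$$
\Gamma(x)\leq C\,\frac{(\log n)^{154}}{n}.
$$
Up to an error of this size, Algorithm \ref{alg} secures to a player, against the coalition of his rivals, his winning probability in any Nash equilibrium.

\smallskip\noindent
{\rm(b)} Call a position with mover $i$ \emph{contested} if $n=n(x)\geq n_0$ and
$$
\Bigl|a_i-\min_{j\neq i}a_j\Bigr|\leq c_0\sqrt{n\log n}.
$$
In every Nash equilibrium, after every history of positive probability that leads to a contested position, the mover uses $P^*$ with probability one.

\smallskip\noindent
{\rm(c)} Uniformly over the Nash equilibria of the game started at $x_N$,
$$
V_i=\frac1m+\Bigl(\frac{m+1}{2}-i\Bigr)\frac{\mu^{3/2}}{s\sqrt N}\int_\R\varphi(z)^2\Phi(z)^{m-2}dz+O\Bigl(\frac{(\log N)^{154}}{N}\Bigr).
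$$

\noindent
{\rm(d)} For Ten Thousand, $\sup\{\Gamma(x)\colon n(x)\geq n\}\geq c/n$ for all $n\geq1$.
\end{thm}

No effort was made to reduce the power of the logarithm. Under $P^*$ the differences between scores are of order $\sqrt N$. Hence (b) implies that, in any equilibrium from $x_N$ and for fixed $\varepsilon>0$, with probability tending to one every decision is the solitaire one until somebody has banked $(1-\varepsilon)N$ chips.

\begin{alg}\label{alg}
Given the starting position $x$, put $n=n(x)$, $L=\lceil(\log n)^{51}\rceil$ and $K=3L$.
\begin{enumerate}
\item While more than $L$ chips are needed, use $P^*$.
\item The player's \emph{switch} is the beginning of his first turn in which he needs at most $L$ chips. Let $b'\leq b''$ be the two smallest needs of his rivals at that moment.
\item If $b'>K$, keep using $P^*$.
\item Otherwise put $t=\lceil b''/(2\mu)\rceil$ and $\eta=\min\{1/2,4L/t\}$, and look only at the rival who needed $b'$. When the player needs $a$ chips and this rival needs $b$, use $P^*$ if $1-W(b,a)\geq(1-\eta)W(a,b)$, and otherwise a plan that attains the maximum in \eqref{e:duel}.
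\end{enumerate}
\end{alg}

The strategy requires only the solution of the solitaire game and the values $W(a,b)$ for $a,b\leq3L$. The use of $P^*$ in step 4 keeps the duel short, so that a third player has no time to catch up.

Before the proof we collect some tools. When convenient, we let the players go on playing after the game is decided. By (H1), a martingale $M_k$ obtained by centering turn scores satisfies Bernstein's inequality
\begin{equation}\label{e:bern}
\proba\Bigl(\max_{k\leq t}|M_k|\geq y\Bigr)\leq2\exp\bigl(-c\min\{y,y^2/t\}\bigr).
\end{equation}
Under (H3), the sum $S_t$ of $t$ independent scores with law $P^*$ satisfies the local limit theorem \cite[Ch.~VII]{Petrov}
\begin{equation}\label{e:llt}
\sup_k\Bigl|\proba(S_t=k)-\frac1{s\sqrt t}\,\varphi\Bigl(\frac{k-\mu t}{s\sqrt t}\Bigr)\Bigr|\leq\frac Ct.
\end{equation}

To the score $X_t$ of a player's $t$-th turn we attach a \emph{companion} $X^*_t$. It equals $X_t$ if the plan is in $\PP^*$, and otherwise it is drawn independently from a fixed law in $\PP^*$. Under (H3) the companions of all turns are independent with law $P^*$.

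\begin{lemma}\label{l:comp}
Assume {\rm(H1)} and {\rm(H2)}. For small $\lambda>0$, under any strategies and for all $y>0$,
$$
\proba\Bigl(\sup_t\sum_{k\leq t}(X_k-X_k^*)\geq y\Bigr)\leq e^{-\lambda y}.
$$
\end{lemma}

\begin{proof}
Given the past and the plan, $X_k-X_k^*$ either vanishes, or has mean at most $-r$ and uniformly bounded exponential moments. So $\exp(\lambda\sum_{k\leq t}(X_k-X^*_k))$ is a supermartingale for small $\lambda$.
\end{proof}

\begin{definition}
A bounded nondecreasing function $f\colon\Z\to\R$ is \emph{regular} if its increments $\Delta f(b)=f(b)-f(b-1)$ satisfy $\Delta f(b\pm1)\leq e^{\lambda}\Delta f(b)$ for all $b$.
\end{definition}

Translates, nonnegative combinations and averages of regular functions are regular. The next lemma is related to the observation in \cite{PST} that a difference of means becomes stochastic dominance after adding suitable independent noise.

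\begin{lemma}\label{l:reg}
Assume {\rm(H1)--(H3)}. If $\lambda$ is small, then for every regular $f$, every $b$ and every $P\neq P^*$,
$$
\EE_Pf(b-X)-\EE^*f(b-X)\geq\frac r2\,\Delta f(b).
$$
\end{lemma}

\begin{proof}
The difference $f(b)-f(b-k)$ lies between $ke^{-\lambda k}\Delta f(b)$ and $ke^{\lambda k}\Delta f(b)$. The left-hand side is then at least $\Delta f(b)\,(\EE^*Xe^{-\lambda X}-\EE_PXe^{\lambda X})$. By (H1) and (H2) the last factor is at least $r-C\lambda$.
\end{proof}

We fix $\lambda$ so that both lemmas hold. The following properties of the duel are proved in the appendix.

\begin{lemma}\label{l:duel}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[\rm(i)] For $0<\eta\leq1/2$ and $t\geq0$, a mover who follows the rule in step 4 wins the duel within $t$ of his turns with probability at least
$$
W(a,b)\left(e^{-2\eta a/p}-2^a(1-\eta/2)^t\right).
$$
\item[\rm(ii)] For large $a$ there is a regular function $f_a$, with limits $0$ and $1$, such that $|W(a,b)-f_a(b)|\leq\exp(-ca^{0.02})$ for all $b\in\Z$.
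\item[\rm(iii)] For large $a$ and all $b\geq1$, $\;\EE^*[1-W(b,a-X)]\geq W(a,b)-\exp(-ca^{0.02})$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main} {\rm(a)}]
Let $n$ be large, take $L$ and $K$ as in the algorithm, and put $\delta=L^3(\log n)/n$. We call \emph{negligible} a quantity that is $O(n^{-A})$ for every $A$. The errors in Lemma \ref{l:duel} (ii) and (iii) are negligible for $a\geq L/2$.

\step{Step 1: what is secured at the switch.}
At his switch, player $i$ needs $a\in(L-M,L]$ chips and his rivals need $b_j\in\Z$, $j\neq i$. If $b'\leq0$ he has already lost.

By \eqref{e:bern}, outside an event of negligible probability, in $\lceil2L/\mu\rceil$ turns the plan $P^*$ collects $L$ chips and no rival collects more than $K$. So if $b'>K$ he loses with negligible probability. The same argument applies to the duel. Writing $f=f_a$, we obtain that
\begin{equation}\label{e:tails}
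f(b)\text{ is negligible for }b\leq0,\qquad1-f(b)\text{ is negligible for }b>K.
\end{equation}
If $1\leq b'\leq K$, he wins, up to a negligible error, with probability at least
\begin{equation}\label{e:secure}
W(a,b')\left(1-C_1L^2/b''\right)^+
\end{equation}
for a large constant $C_1$. Indeed, we may assume $b''\geq C_1L^2$. Then $\eta=4L/t$, and the factor in Lemma \ref{l:duel} (i) is at least $1-8L^2/(pt)-e^{-L}$. By \eqref{e:bern}, any other rival finishes within $t$ turns with probability at most $2e^{-cb''}$.

\step{Step 2: a regular lower bound.}
Let $Z$ take values in $\{1,\dots,n\}$, with $\proba(Z\geq b)=\min\{1,C_1L^2/b\}$ for $1\leq b\leq n$. Then $Z\geq K$ and $\EE Z\leq CL^2\log n$. The functions
$$
\psi(b)=f(b-K),\qquad\chi(b)=\EE f(b-Z)
$$
are regular, and $\chi\leq\psi\leq f$. With indices running over the rivals of $i$, and writing $f_j=f(b_j)$ and so on, define
$$
F=\prod_j\psi_j+\sum_j(f_j-\psi_j)\prod_{k\neq j}\chi_k,\qquad Y_i=\prod_jf_j.
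$$
For each rival $j$ we can write
\begin{equation}\label{e:split}
F=f_j\prod_{k\neq j}\chi_k+\psi_j\Bigl(\prod_{k\neq j}\psi_k-\prod_{k\neq j}\chi_k\Bigr)+\chi_j\sum_{k\neq j}(f_k-\psi_k)\prod_{l\neq j,k}\chi_l.
\end{equation}
The three coefficients are nonnegative, so $F$ is a regular function of each $b_j$. From the identity $Y_i-\prod_j\psi_j=\sum_j(f_j-\psi_j)\prod_{k<j}\psi_k\prod_{k>j}f_k$ we get
\begin{equation}\label{e:FY}
0\leq Y_i-F\leq\sum_j\sum_{k\neq j}(f_j-\psi_j)(f_k-\chi_k).
\end{equation}
In particular $F\leq1$, and $F$ is negligible if $b'\leq0$.

If $1\leq b'\leq K$, then $\psi(b')$ and $\chi(b')$ are negligible. Up to negligible terms, $F\leq f(b')\chi(b'')\leq W(a,b')\proba(Z<b'')$, and this exceeds \eqref{e:secure} by at most $C_1L^2/n$. In all cases, from his switch on, the player wins with probability at least $F-CL^2/n$.

\step{Step 3: before the switch.}
Define $u_i(x)=\EE_x^*F$ and $\bar u_i(x)=\EE_x^*Y_i$, where $F$ and $Y_i$ are evaluated at the switch of player $i$. This makes sense for arbitrary integers $a_j$, $j\neq i$. The time of the switch does not depend on these numbers, so $u_i$ is a regular function of each of them.

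By Lemma \ref{l:reg}, a rival cannot decrease the expectation of $u_i$ by leaving $P^*$. Thus $u_i$ is a bounded submartingale up to the switch, whatever the coalition does. The strategy therefore secures $u_i-CL^2/n$, and
\begin{equation}\label{e:lower}
g_i(x)\geq u_i(x)-C\delta\qquad\text{whenever }a_i>L.
\end{equation}

\step{Step 4: adding up.}
Suppose that $a_j\geq n/2$ for all $j$, and that everybody uses $P^*$. Player $i$ plays $T_i\geq cn$ turns before his switch, and each rival plays $T_i$ or $T_i+1$. Given the scores of $i$, the $b_j$ are independent, and by \eqref{e:llt} their point probabilities are at most $C/\sqrt n$. Since $\sum_b(f-\psi)(b)=K$ and $\sum_b(f-\chi)(b)=\EE Z$, \eqref{e:FY} gives
\begin{equation}\label{e:uu}
0\leq\bar u_i-u_i\leq CK\,\EE Z/n\leq C\delta.
\end{equation}

We now show that $\sum_i\bar u_i\geq1-C\delta$. Put $t_1=\lceil2K/\mu\rceil$ and $K'=K+M(t_1+1)$. Let $I$ be the first player to switch, and let $a,b',b''$ refer to his switch. At that moment all needs exceed $L-M>0$. For each $i$, the probability that two rivals have needs in $(0,K']$ at his switch is at most $CL^2/n$. So we may condition on the past and assume $b''>K'$. Up to negligible terms, \eqref{e:tails} then gives $Y_I\geq W(a,b')$, which suffices if $b'>K$.

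If $b'\leq K$, let $J$ be the rival who needs $b'$. Outside an event of negligible probability he switches within $t_1$ rounds. At that moment all players other than $I$ and $J$ still need more than $K$ chips. Hence $Y_J$ equals, up to a negligible term, the value for $J$ of his duel with $I$.

This value is $1-W(a,b')$ at the switch of $I$. Its expectation does not decrease in the turns of $I$, by \eqref{e:duel}. In each turn of $J$ before his switch it decreases by at most a negligible amount, by Lemma \ref{l:duel} (iii). So the conditional expectation of $Y_I+Y_J$ is at least one, up to a negligible term, as required.

Combining this with \eqref{e:lower}, \eqref{e:uu} and $\sum_ig_i\leq1$, we obtain
\begin{equation}\label{e:close}
\Gamma+|g_i-u_i|+|g_i-\bar u_i|\leq C\delta\qquad\text{whenever all }a_j\geq n/2.
\end{equation}
As $\delta\leq C(\log n)^{154}/n$, claim (a) follows from \eqref{e:close}, Step 3 and \eqref{e:nash}.
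\end{proof}

\begin{proof}[Proof of {\rm(b)}]
We show that at a contested position with mover $i$,
\begin{equation}\label{e:key}
\EE_P\Bigl[1-\sum_{j\neq i}g_j(x')\Bigr]<\EE^*g_i(x')\qquad\text{for all }P\neq P^*.
\end{equation}
By \eqref{e:nash}, the left-hand side bounds the equilibrium payoff of a mover who draws the plan $P$. He can approach the right-hand side by using $P^*$ and then securing his guarantee. So \eqref{e:key} implies (b).

By \eqref{e:lower} and \eqref{e:close}, the right-hand side minus the left-hand side is at least $\sum_{j\neq i}(\EE_P-\EE^*)u_j(x')-C\delta$. By Lemma \ref{l:reg}, each term of the sum is at least $\frac r2\Delta u_j\geq0$, where the increment is taken in the variable $a_i$. It suffices to prove that $\Delta u_j\geq cn^{-2/3}$ for the rival $j$ with the smallest need. By \eqref{e:split},
$$
\Delta u_j\geq\EE^*\Bigl[\Delta f(b_i)\prod_{k\neq i,j}\chi(b_k)\Bigr],
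$$
evaluated at the switch of $j$.

Since $n\leq a_j\leq2n$, the event $\sqrt n\leq a_j/\mu-T_j\leq2\sqrt n$ has probability at least $c$, by the central limit theorem. Condition on scores of $j$ in this event. The other players are then independent. For $k\neq i,j$ we have $a_k\geq a_j$, so with probability at least $1/3$ we have $b_k\geq\mu\sqrt n/2$, and then $\chi(b_k)\geq1/2$.

Player $i$ has played $t\in\{T_j,T_j+1\}$ turns, and by \eqref{e:tails}
$$
\EE^*\Delta f(b_i)\geq\tfrac12\min_{0\leq b\leq K+1}\proba(S_t=a_i-b).
$$
Here $|a_i-b-\mu t|\leq c_0\sqrt{n\log n}+C\sqrt n$. If $c_0$ is small, \eqref{e:llt} shows that the minimum is at least $n^{-2/3}$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}]
Take $n=N$. By \eqref{e:nash} and \eqref{e:close} it is enough to compute $\bar u_i(x_N)$. The number $T$ of turns before the switch and the need $a$ at the switch have a joint law that does not depend on the seat. Put $G_t=\EE f_a(N-S_t)$, computed with $a$ fixed, and $D_t=G_t-G_{t+1}$. At the switch of $i$, the players before him have played $T+1$ turns and those after him $T$. Since $0\leq D_T\leq C/\sqrt N$,
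\begin{align*}
\bar u_i&=\EE\bigl[(G_T-D_T)^{i-1}G_T^{m-i}\bigr]\\
&=\EE G_T^{m-1}-(i-1)\,\EE\bigl[G_T^{m-2}D_T\bigr]+O(1/N).
\end{align*}
As $\sum_i\bar u_i=1+O(\delta)$, we get
$$
\bar u_i=\frac1m+\Bigl(\frac{m+1}2-i\Bigr)\EE\bigl[G_T^{m-2}D_T\bigr]+O(\delta).
$$

Let $\zeta_t=(N-\mu t)/(s\sqrt t)$. We have $D_t=\sum_b\proba(S_t=N-b)\,[f(b)-\EE^*f(b-X)]$. The brackets are nonnegative, add up to $\mu$, and have negligible mass outside $[0,K+M+1]$. For $t\geq cN$, \eqref{e:llt} and the Berry--Esseen theorem give
$$
D_t=\frac{\mu\,\varphi(\zeta_t)}{s\sqrt t}+O(L/N),\qquad G_t=\Phi(\zeta_t)+O(L/\sqrt N),
$$
$$
\proba(T\leq t)=\proba(S_t\geq N-L)=1-\Phi(\zeta_t)+O(L/\sqrt N).
$$
The sequence $\zeta_t$ decreases by steps of size $O(N^{-1/2})$. So the distribution function of $\zeta_T$ is uniformly within $O(L/\sqrt N)$ of $\Phi$. Moreover $\EE|T^{-1/2}-\sqrt{\mu/N}|=O(1/N)$. Since $\varphi\,\Phi^{m-2}$ has bounded variation,
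\[
\EE\bigl[G_T^{m-2}D_T\bigr]=\frac{\mu^{3/2}}{s\sqrt N}\int_\R\varphi^2\,\Phi^{m-2}+O(L/N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\rm(d)}]
It suffices to treat $m=3$. Additional players cannot increase the guarantees of the first three, and their own guarantees vanish as their needs tend to infinity.

Call a plan \emph{selfish} if it attains the maximum in \eqref{e:dpe}. By \eqref{e:key}, $P^*$ is the selfish plan at contested positions. By \eqref{e:dpe}, $\Gamma$ is a nonnegative supermartingale under selfish play. The same is true of $H=1-g_2-g_3=g_1+\Gamma$ when players $2$ and $3$ are selfish and player $1$ plays arbitrarily.

\step{Step 1: a position with a positive gap.}
Let $\beta=0.001$. The plan $P^*$ reaches with positive probability the account $55=24+24+7$ with five dice available. It then rolls exactly once more. The $7176$ scoring outcomes of this roll add up to $33516$ chips, and
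$$
\tfrac{600}{7776}+\tfrac{7176}{7776}\,e^{-\beta(55+33516/7176)}>0.94654>e^{-55\beta}.
$$
Let $Q$ be the plan that banks there instead. By Jensen's inequality, $\EE_Qe^{-\beta X}<\gamma:=\EE^*e^{-\beta X}$. Choose $\beta'\in(0,\beta)$ with $\EE_Qe^{-\beta'X}\leq\gamma$.

Since $1<\gamma^{-2}\leq e^{2\beta\mu}$ and $2\beta<\lambda_0$, there is $\alpha\in(0,2\beta]$ with $\max_P\EE_Pe^{\alpha X}=\gamma^{-2}$. Let $P^+$ attain this maximum. Denote by $\mu_+$ the mean of $P^+$ tilted by $e^{\alpha X}$, and by $\mu_-$ that of $P^*$ tilted by $e^{-\beta X}$. By convexity,
$$
\mu_+\geq\alpha^{-1}\log\EE_{P^+}e^{\alpha X}\geq\mu>\mu_->0.
$$
Let $y$ be the position with mover $1$ and needs
$$
a_1=\lceil(\mu_++2\varepsilon)T\rceil,\qquad a_2=a_3=\lceil(\mu_-+\varepsilon)T\rceil.
$$
Write $S_j(k)$ for the total of player $j$ after $k$ turns. If players $2$ and $3$ use $Q$, then $\exp(\alpha S_1(k)-\beta'S_2(k-1)-\beta'S_3(k-1))$ is a supermartingale. Hence
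\begin{equation}\label{e:g1}
g_1(y)\leq\gamma^{-2}e^{-\alpha a_1+2\beta'a_2}\leq C\exp\bigl(-(\alpha\mu_+-2\beta'\mu_--C\varepsilon)T\bigr).
\end{equation}

Now let player $1$ use $P^+$ and the others $P^*$. Let $E$ be the event that, for all $k\leq T$, the three totals are within $C\sqrt T$ of $\mu_+k$, $\mu_-k$ and $\mu_-k$. Under the tilted laws $E$ has probability at least $1/2$. The normalizing constants cancel, so
$$
\proba(E)\geq\tfrac12\exp\bigl(-(\alpha\mu_+-2\beta\mu_-)T-C\sqrt T\bigr).
$$
For large $T$, on $E$ player $1$ stays last, and the other two need at least $\varepsilon T/2$ chips and differ by $O(\sqrt T)$. All their turns are then contested, so they are playing selfishly.

After these $T$ rounds, on $E$, player $1$ needs at most $3\varepsilon T$ chips. In every later round, with probability at least $c$, he scores with $P^*$ and both rivals fail their first roll. So at that moment $H\geq g_1\geq e^{-C\varepsilon T}$, and therefore $H(y)\geq\proba(E)e^{-C\varepsilon T}$. As $\beta'<\beta$, this exceeds the bound \eqref{e:g1} for a fixed small $\varepsilon$ and all large $T$. Thus $\Gamma(y)>0$.

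\step{Step 2: reaching this position.}
Let $y'$ have mover $1$ and needs $(a_1,a',a')$, where $a_1-10<a'\leq a_1$ and $a'-a_2$ is a multiple of $10$. Selfish play leads from $y'$ to $y$ with positive probability: in each round player $1$ fails, and the other two, whose turns are contested, bank $10$ chips. So $\Gamma(y')>0$.

Let $S(t)\in\Z^3$ consist of three independent walks with steps of law $P^*$. By the law of the iterated logarithm we can fix $T$ so large that, with probability at least $3/4$, for all $t\geq0$ the three turns leading from $y'+S(t+1)$ to $y'+S(t)$ are contested. Let $A_t$ be the set of positions with mover $1$ within distance $C\sqrt t$ of $y'+\mu t(1,1,1)$, with $C$ such that $\proba(y'+S(t)\in A_t)\geq3/4$. Reversing the order of the steps,
$$
\sum_{x\in A_t}\proba_x^*(\text{$t$ rounds of contested turns lead to }y')\geq\tfrac12.
$$
Add these inequalities over $2n/\mu\leq t\leq4n/\mu$, for large $n$. The union of these sets $A_t$ has $O(n^2)$ elements, all with $n(x)\geq n$. Once $y'$ is reached, the expected number of rounds that begin there is at most $1/p$. So from one of these positions $x$, selfish play reaches $y'$ with probability at least $c/n$. It follows that $\Gamma(x)\geq c\,\Gamma(y')/n$, where $y'$ does not depend on $n$.
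\end{proof}

\section{Other related games}\label{s:other}

\subsection{The Pig game}
In Pig a single die is rolled. A one ends the turn with score zero, and any other face is added to the account. The optimal solitaire plans roll below $20$ and bank above $20$ \cite{Roters}. Conditions (H1) and (H2) follow as in Lemma \ref{l:tt}.

The pasting condition that gives the critical threshold in \cite{CM} has root $33516/600=55.86$ for Ten Thousand, but for Pig its root is exactly $20$. At that account both decisions are optimal, and rolling strictly increases the variance. This tie changes the nature of the multi-player game.

\subsection{Games with ties}
Let $s_-^2$ and $s_+^2$ be the smallest and largest variances of the plans in $\PP^*$.

\begin{thm}\label{t:pig}
Let $m\geq3$ and assume {\rm(H1)} and {\rm(H2)}. If $s_-=s_+$, then $\Gamma(x_N)\to0$. If $s_-<s_+$, as in the Pig game, then $\liminf_{N\to\infty}\Gamma(x_N)>0$.
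\end{thm}

Thus in Pig, for all large targets, some player can be held to a winning probability of at most $1/m-c$. The idea is simple. Two leaders who want to stop a third player should both take little risk, but the one in second place would prefer to take more. The proof uses the known rule for duels, maximal variance when behind and minimal variance when ahead (see \cite{Ankirchner}).

\begin{proof}
Call a strategy \emph{efficient} if it only uses plans in $\PP^*$. For a constant $\theta_1$ to be chosen, put $u=N/(2\theta_1\mu)$ and
$$
\xi^N_j(t)=u^{-1/2}\bigl(S_j(\lfloor ut\rfloor)-\mu\lfloor ut\rfloor\bigr),\qquad0\leq t\leq2\theta_1.
$$
Let $A_i$ be the event $\xi_i^N(2\theta_1)\geq\max_j\xi_j^N(2\theta_1)-N^{-1/8}$.

\step{Step 1: limit processes.}
Under efficient strategies the $\xi_j^N$ are orthogonal martingales. By (H1) and standard criteria \cite[Ch.~VI and IX]{JS} they are tight together with their brackets. Every limit $\xi$ is a continuous martingale with orthogonal coordinates and $d\langle\xi_j\rangle=\sigma_j^2\,dt$, where $s_-\leq\sigma_j\leq s_+$. If player $j$ uses a fixed variance while $\xi^N$ is in an open set, then $\sigma_j^2$ takes that value at almost all times at which $\xi$ is in the set. We use two facts about such processes.

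First, starting from a bounded set, $\xi$ lies after a given time in a given ball with probability bounded away from zero. Indeed, let $\rho$ be the radius and $z(t)$ the straight path to the center. By It\^o's formula, $e^{Ct}((\rho^2-|\xi(t)-z(t)|^2)^+)^4$ is a submartingale for large $C$.

Second, there are almost surely no ties at the final time. Given the past at any earlier time, the remaining increment of $\xi_i-\xi_j$ is centered, with fourth moment comparable to its squared variance. So it takes each sign with probability at least $c$. The conditional probability of a final tie stays below $1-c$, and L\'evy's zero--one law applies.

\step{Step 2: reduction to efficient strategies.}
Under efficient strategies, by \eqref{e:bern}, the following holds with probability $1-o(1)$. All totals stay within $N^{0.6}$ of $\mu k$ for $k\leq2N/\mu$, and the centered totals oscillate by at most $N^{0.35}$ for $|k-N/\mu|\leq CN^{0.6}$. The same is true of companion totals under arbitrary strategies. By Lemma \ref{l:comp}, with probability $1-o(1)$ no total ever exceeds its companion by $N^{0.1}$.

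Hence, up to probability $o(1)$, an efficient player wins if at time $2\theta_1$ he leads all the rescaled companion totals of his rivals by $N^{-1/8}$. If $s_-=s_+$, the limit consists of independent Brownian motions with equal variances. Then $g_i(x_N)\geq1/m-o(1)$, which proves the first claim.

From now on $s_-<s_+$. Let player $i$ run a nearly optimal behaviour strategy on fictitious scores, whose companions are his actual scores. That is, he simulates privately each plan outside $\PP^*$, and plays a plan of $\PP^*$ instead. In the fictitious game, what his rivals observe only serves them as a source of randomness. So he wins that game with probability at least $g_i(x_N)-o(1)$. By the estimates above, this defines an efficient strategy $\pi_i$ such that
\begin{equation}\label{e:eff}
\proba(A_i)\geq g_i(x_N)-o(1)\quad\text{against all efficient rivals.}
\end{equation}

\step{Step 3: a region where collusion pays.}
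We work with the limit processes, and denote by $\theta$ the remaining time. Put $\hat s^2=s_-^2+s_+^2$ and
$$
w(\theta,\xi)=\Phi\Bigl(\frac{\xi_2-\xi_3}{\hat s\sqrt\theta}\Bigr).
$$
The drift of $w$ is $\frac12(\sigma_2^2+\sigma_3^2-\hat s^2)\,\partial_{22}w$, and $\partial_{22}w$ has the sign of $\xi_3-\xi_2$. Say that player $2$ or $3$ follows the \emph{duel rule} if he uses $s_+$ when behind the other one and $s_-$ otherwise. If player $3$ follows it, $w$ is a supermartingale, so $2$ ends above $3$ with probability at most $w$. If player $2$ follows it, $3$ ends above $2$ with probability at most $1-w$.

Let $h=s_+^2s_-^2/\hat s^2$, and note that $h>s_-^2/2$. Put
$$
(s_1,s_2,s_3)=(s_+,s_+,s_-),\qquad(v_1,v_2,v_3)=(-s_+^2,\,h-\varepsilon,\,h+\varepsilon),
$$
$$
J=\sum_{j\leq3}\frac{v_j^2}{2s_j^2},\qquad J'=\frac{(s_+^2+h)^2}{2s_+^2+s_-^2}.
$$
For $\varepsilon=0$ we have $J=(s_+^2+h)/2<J'$. Fix $\varepsilon>0$ with $2\varepsilon^2/\hat s^2<J<J'$, and let $\kappa=(J'-J)/2$. With $y_j=\xi_j-\theta v_j$ and $B(y)=((1-y^2)^+)^4$, define
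$$
\Psi(\theta,\xi)=e^{-(J+\kappa)\theta}\prod_{j\leq3}e^{-v_jy_j/s_j^2}B(y_j/\rho).
$$
In the expression below the terms with $B'$ cancel. Since $B''\geq-CB$,
$$
-\partial_\theta\Psi+\tfrac12\sum_{j\leq3}s_j^2\,\partial_{jj}\Psi\geq(\kappa-C/\rho^2)\Psi\geq0
$$
for a fixed large $\rho$. For $\theta\geq\theta_0=(\rho+1)/\varepsilon$, on the support of $\Psi$ we have $2\leq\xi_3-\xi_2\leq2\varepsilon\theta+2\rho$. There
$$
\partial_{22}w\geq c\,\theta^{-3/2}e^{-2\varepsilon^2\theta/\hat s^2}\geq c\,e^{-J\theta}\geq c\,|\partial_{22}\Psi|.
$$

Against player $2$, let player $1$ use $s_+$ and player $3$ the duel rule. For $\theta\geq\theta_0$, on the support of $\Psi$, the drift of $w-c_1\Psi$ is at most
$$
-\tfrac12(s_+^2-\sigma_2^2)(\partial_{22}w-c_1\partial_{22}\Psi).
$$
So for small $c_1$, $w-c_1\Psi$ is a supermartingale until $\theta=\theta_0$. At that moment, the conditional probability that $2$ ends first is at most $w$ minus the conditional probability of the final order $\xi_1>\xi_2>\xi_3$. By the first fact in Step 1, this is at most $w-c_1\Psi$ if $c_1$ is small. None of these constants depends on $\theta_1$.

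Let $U$ be the bounded open set where $|\xi_j-\theta_1v_j|<\rho/2$ for $j\leq3$ and $|\xi_j+\theta_1^2|<1$ for $j>3$. Start from its closure with remaining time $\theta_1$, taken large. The coalition can bound the probability that its victim ends first as follows.
\begin{itemize}
\item Player $2$: by $w-c\,e^{-(J+\kappa)\theta_1}$, as just shown.
\item Player $3$: by $1-w$, if player $2$ follows the duel rule.
\item Player $1$: by $Ce^{-J'\theta_1}$, if players $2$ and $3$ use $s_-$. Indeed, the martingale $\xi_1-(\xi_2+\xi_3)/2$ starts at most at $\rho-(s_+^2+h)\theta_1$, and its bracket grows at rate at most $s_+^2+s_-^2/2$.
\item Player $j>3$: by $e^{-c\theta_1^3}$, using the same Gaussian bound for $\xi_j-\xi_3$.
\end{itemize}
Since $J+\kappa<J'$, we can fix $\theta_1$ so that these bounds add up to at most $1-c_2$, with $c_2>0$. By Step 1 and an argument along subsequences, they hold for the events $A_i$ in the dice game up to $o(1)$. This is uniform in the starting point in $U$ and in the efficient strategy of the victim.

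\step{Step 4: conclusion.}
Against $\pi_i$, let each rival $j$ use $\pi_j$ up to time $\theta_1$. If $\xi^N(\theta_1)\notin U$ they continue in the same way. Otherwise they change to the strategies of Step 3. The probability $q_N$ of the second case does not depend on $i$, and $\liminf q_N>0$ by Step 1. In the first case the law of the whole play does not depend on $i$, and two of the events $A_i$ occur together with probability $o(1)$. Adding \eqref{e:eff} over $i$,
\[
\sum_ig_i(x_N)\leq(1-q_N)+(1-c_2)q_N+o(1)=1-c_2q_N+o(1).\qedhere
\]
\end{proof}

\section{Conclusions}\label{s:final}

For large targets, Ten Thousand with several players is close to a solved zero-sum game. The solitaire solution and a table for short duels give a strategy that is optimal against any coalition up to an error $n^{-1+o(1)}$, and all Nash equilibria agree to this precision. Roughly speaking, collusion only matters when three players reach the end together. A tie in the solitaire game can destroy this property, because it lets the players choose their variance at no cost.

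The results are asymptotic. We have not computed $n_0$, and we make no numerical claim for the customary target of $200$ chips. It remains open to remove the logarithmic factor, to describe equilibrium play at positions that are not contested, and to find the limiting equilibria of Pig with three or more players.

\section*{Appendix: Detailed analysis of the two-player equation}

We assume (H1)--(H3) and prove Lemma \ref{l:duel}. Notation introduced here is local to the appendix.

Consider the functions from $\{1,2,\dots\}^2$ to $[0,1]$ that are nonincreasing in the first variable and nondecreasing in the second. They form a compact convex set, which the right-hand side of \eqref{e:duel} maps continuously into itself. By the Schauder--Tychonoff theorem, \eqref{e:duel} has a solution $W$ in this set. We first prove (i) for this solution.

\begin{proof}[Proof of {\rm(i)}]
Put $\overline W(a,b)=1-W(b,a)$. It equals $\min_Q\EE_QW(a,b-X)$ for $a\geq1$, and $1$ for $a\leq0$. Let
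$$
G(a,t)=e^{-2\eta a/p}-2^a(1-\eta/2)^t.
$$
This function decreases in $a\geq0$ and is at most $1$. We use induction on $t$, the case $t=0$ being trivial.

By the induction hypothesis, after scoring $X$ the mover secures $\overline W(a-X,b)\,G((a-X)^+,t-1)^+$. Let $A=\EE\overline W(a-X,b)$, and suppose that the outcomes $X\geq1$ contribute at least $\vartheta A$ to this expectation. Then he secures at least
\begin{multline*}
A\bigl[(1-\vartheta)G(a,t-1)+\vartheta G(a-1,t-1)\bigr]^+\\
\geq A\Bigl[\Bigl(1+\frac{2\eta\vartheta}p\Bigr)e^{-2\eta a/p}-\Bigl(1-\frac\vartheta2\Bigr)2^a\Bigl(1-\frac\eta2\Bigr)^{t-1}\Bigr]^+.
\end{multline*}
If $\overline W(a,b)<(1-\eta)W(a,b)$, he uses a maximizing plan. Then $A=W(a,b)$ and we can take $\vartheta=\eta$. Otherwise he uses $P^*$. By monotonicity, $A\geq(1-\eta)W(a,b)$ and we can take $\vartheta=p$. Since $(1-\eta)(1+2\eta)\geq1$, in both cases he secures $W(a,b)G(a,t)$.
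\end{proof}

Let $t\to\infty$ and then $\eta\to0$. The mover can secure $W(a,b)$ up to an arbitrarily small error. So his rival can likewise secure $\min_P\EE_PW(b,a-X)=1-W(a,b)$. Thus $W$ is the value of the duel.

For (ii) we turn a rough normal approximation of $W$ into an estimate of its increments. Couplings are a known tool for the regularity of values of games \cite{LP}, and the lattice coupling below is Mineka's (see \cite{Lindvall}). The point here is that a departure from $P^*$ costs more than the damage it does to the coupling.

\begin{proof}[Proof of {\rm(ii)}]
Let $a$ be large. Put $K=a^{0.3}$, $\varsigma=s\sqrt{2/\mu}$ and $z=(b-a)/(\varsigma\sqrt a)$.

\step{Step 1: normal approximation.}
We claim that, for $|b-a|\leq2a^{0.51}$,
\begin{equation}\label{e:normal}
\Phi(z-Ca^{-0.2})-e^{-ca^{0.06}}\leq W(a,b)\leq\Phi(z+Ca^{-0.2})+e^{-ca^{0.06}}.
\end{equation}
Let $S_k$ and $S'_k$ be the companion totals of the mover and his rival. Put $D_k=S_k-S_k'$ and $t=\lfloor a/\mu\rfloor$. By \eqref{e:bern} and Lemma \ref{l:comp}, the following holds outside an event of probability $e^{-ca^{0.06}}$. Both companion totals first reach their targets in the window $|k-t|\leq a^{0.53}$; in this window $|D_k-D_t|\leq K$; and no total ever exceeds its companion by more than $K$.

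If the mover always uses $P^*$, he finishes with a total smaller than $a+M$. At that time his rival has less than $a+M-D_t+2K$ chips. So the mover wins if $D_t+b-a\geq3K$. In the same way, a rival who always uses $P^*$ wins if $D_t+b-a\leq-3K$.

By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, $D_t$ can be coupled with a centered normal variable of variance $2s^2t$ so that they differ by more than $C\log t+y$ with probability at most $Ce^{-cy}$. Taking $y=K$ proves \eqref{e:normal}.

\step{Step 2: linearization.}
Fix $b$ with $|b-a|\leq a^{0.51}$, and put $\ell=\varphi(z)/(\varsigma\sqrt a)$. Note that $\ell\geq\exp(-Ca^{0.02})$. For $x=(a',b')$ let $d(x)=(b'-a')-(b-a)$, and consider the box
$$
\mathcal B=\{x\colon|a'-a|\leq a^{0.75},\ |d(x)|\leq a^{0.39}\}.
$$
On $\mathcal B$ we have $(b'-a')/(\varsigma\sqrt{a'})=z+d(x)/(\varsigma\sqrt a)+O(a^{-0.24})$. For $\epsilon=O(a^{-0.11})$ we have $\Phi(z+\epsilon)=\Phi(z)+\varphi(z)(\epsilon+O(a^{-0.21}))$. Set $W(a',b')=1$ for $a'\leq0$, and define $h$ on $\Z^2$ by
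$$
W(x)=\Phi(z)+\ell\,\bigl(d(x)+h(x)\bigr).
$$
Then \eqref{e:normal} gives $|h|\leq CK$ on $\mathcal B$. Everywhere, $|h|\leq1/\ell+|d|$.

\step{Step 3: coupling.}
We run two duels, with needs $x_k$ and $y_k$ after $k$ rounds. They start from $(a,b)$ and $(a,b-1)$, in either order. In the first duel, the first player uses maximizing plans in \eqref{e:duel} and the second player uses $P^*$. In the second duel these roles are exchanged. Then $W(x_k)-W(y_k)$ is a submartingale.

Corresponding turns are coupled as follows. If one of the two plans is not $P^*$, the turn is called a \emph{departure} and the scores are independent. If both plans are $P^*$ and the relevant coordinate of $x_k-y_k$ is zero, the scores are equal. In the remaining case their difference is $1$ or $-1$, with probability $q$ each, and $0$ otherwise. This is possible for a fixed $q>0$ by (H3).

Put $R=\lceil a^{0.35}\rceil$. We stop at the first round $T$ at which $x_T=y_T$ or one of the following occurs:
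\begin{itemize}
\item $T=R^2$;
\item a coordinate of $x_T-y_T$ has absolute value at least $R$;
\item $x_T$ is outside the box defined as $\mathcal B$, but with exponents $0.74$ and $0.38$.
\end{itemize}
Let $\nu$ be the expected number of departures up to $T$. A departure lowers the expectation of $d(x_k)-d(y_k)$ by at least $r$, and the other turns leave it unchanged. Optional stopping gives
\begin{equation}\label{e:h}
h(x_0)-h(y_0)\leq\EE\left[h(x_T)-h(y_T)\right]-r\nu.
\end{equation}

We now bound $\proba(x_T\neq y_T)$. Let $\omega(j)=|j|-j^2/(2R)$ for $|j|\leq R$, and $\omega(j)=R/2$ otherwise. Let $\Omega_k$ be the sum of $\omega$ over the two coordinates of $x_k-y_k$. A departure raises $\Omega$ by at most $2\mu$ in expectation. Any other turn lowers it by $q/R$ in expectation if its coordinate is nonzero, and leaves it unchanged if not. In each round before stopping some coordinate is nonzero. Hence
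$$
\EE\Omega_T+\frac qR\,\EE T\leq1+C\nu.
$$
By Markov's inequality, each of the first two listed events has probability at most $C(1+\nu)/R$.

For the third one, the total drift of $d(x_k)$ is at most $\mu$ times the number of departures in absolute value. So it exceeds $a^{0.38}/3$ with probability at most $C\nu/a^{0.38}$. By \eqref{e:bern}, the probability that within $R^2$ rounds the martingale part of $d(x_k)$ moves by $a^{0.38}/3$, or the first coordinate of $x_k$ moves by $a^{0.74}$, is at most $e^{-ca^{0.06}}$. Altogether,
$$
\proba(x_T\neq y_T)\leq C(1+\nu)/R.
$$

If no turn scores more than $K$, both $x_T$ and $y_T$ lie in $\mathcal B$. The opposite event has probability at most $CR^2e^{-\lambda_0K}$. By the Cauchy--Schwarz inequality and the global bound on $h$, it contributes at most $e^{-cK}$ to \eqref{e:h}. Therefore
$$
h(x_0)-h(y_0)\leq C\,\frac KR\,(1+\nu)-r\nu\leq Ca^{-0.05}
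$$
for large $a$. Using both orders of the starting points, we conclude that
\begin{equation}\label{e:incr}
W(a,b)-W(a,b-1)=\frac{\varphi(z)}{\varsigma\sqrt a}\bigl(1+O(a^{-0.05})\bigr),\qquad|b-a|\leq a^{0.51}.
\end{equation}

\step{Step 4: the function $f_a$.}
By \eqref{e:incr}, on the interval $|b-a|\leq a^{0.51}$ the ratios of consecutive increments tend uniformly to one. Continue these increments outside the interval, in both directions, as geometric sequences of ratio $e^{-\lambda}$. Let $f_a$ be their cumulative sum, normalized to have limit one. This function is regular.

The added mass is at most $\exp(-ca^{0.02})$. By \eqref{e:normal}, the monotone function $W(a,\cdot)$ is within $\exp(-ca^{0.02})$ of $0$ and $1$ at the two ends of the interval. This proves (ii).
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
If $b<a/2$, then $W(a,b)\leq\exp(-ca^{0.02})$ by \eqref{e:normal} and monotonicity. If $b\geq a/2$, replace $W(b,\cdot)$ by $f_b$ in \eqref{e:duel}. This changes each expectation by at most $\exp(-ca^{0.02})$, and by Lemma \ref{l:reg} the new maximum is attained at $P^*$.
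\end{proof}

\end{document}
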